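# XOR Codes and Sparse Noisy Equations: Search-to-Decision with Constant Sample Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noisy planted $k$-LIN instance consists of $m$ random equations modulo 2, each on $k$ of $n$ variables, which agree with a hidden solution except for independent errors of rate $\eta$. Known reductions from solving such instances to distinguishing them from random ones increase the number of equations by a polynomial factor.

We reduce this factor to an explicit constant that does not depend on the advantage. Fix $k$ and $\eta$, let $m\le n^{k/2-\Omega(1)}$, and suppose a distinguisher has advantage at least $Cm/n^{k/2}$ for a large constant $C$. Then for every $L>1/(4\eta(1-\eta))$, instances with $Lm+O(n\log n)$ equations can be solved with probability $0.99$. The reduction takes polynomial time at every fixed noise rate below $\eta$, and quasi-polynomial time at rate $\eta$ itself. As a consequence, Alekhnovich's conjecture follows from the hardness of approximately solving 3-LIN with $O(n)$ equations.

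We also improve the approximate list-decoder of Bogdanov, Sabin, and Vasudevan for the $k$-XOR code. From a word that $\mu$-correlates with a codeword, we obtain correlation $\mu^{1/k}-\varepsilon$ with the message with probability $\exp(-\widetilde O(k\varepsilon^{-2}))$, in place of $\exp(-\widetilde O(k^2\mu^{-2/k}\varepsilon^{-2}))$. For $\varepsilon=\Theta(\mu^{1/k})$ and small $\mu^{1/k}$, this exponent is optimal up to a logarithmic factor. This answers their question about list size.

## 1 Introduction

The $k$-XOR encoding of a message $F\colon\Sigma\to\{-1,1\}$ is
$$F^k(x_1,\dots,x_k)=F(x_1)\cdots F(x_k).$$
Write $\langle A,B\rangle=\mathrm E_x[A(x)B(x)]$ for correlation. Two messages with correlation $\mu^{1/k}$ have encodings with correlation $\mu$. An XOR lemma [Yao82, Lev87] is a converse: from any $G$ with $\langle G,F^k\rangle\ge\mu$, it produces a list of messages, one of which has correlation nearly $\mu^{1/k}$ with $F$.

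**Definition 1.** The *list size* $\ell(\mu,\alpha)$ is the least $\ell$ with the following property. For every $G\colon\Sigma^k\to\{-1,1\}$ there are $\ell$ codewords such that every codeword with correlation at least $\mu$ with $G$ has correlation at least $\alpha$ with one of them.

Short lists can be found when $\mu^{1/k}$ is close to one [IJKW10]. Bogdanov, Sabin, and Vasudevan [BSV19] studied small $\mu^{1/k}$. For $\alpha^{1/k}=\mu^{1/k}/2$ they proved an upper bound exponential in $k^2\mu^{-4/k}$ and a lower bound polynomial in $1/\mu$, and asked for the true dependence. Their motivation was the following problem.

**Sparse random linear equations.** In multiplicative notation, an equation is a pair $(a,y)\in[n]^k\times\{-1,1\}$. For $s\in\{-1,1\}^n$ let $s^a=s_{a_1}\cdots s_{a_k}$. In an *$\eta$-noisy planted instance* the equations are independent, $a$ is uniform, and $y=s^a$ with probability $1-\eta$. In a *random instance* $y$ is uniform as well. There are two tasks.

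*Solving:* find $s$ from a planted instance. For even $k$, recovery is always understood up to a global sign.

*Distinguishing with advantage $\varepsilon$:* accept a planted instance with uniform $s$ with probability at least $\varepsilon$ more than a random instance.

Both are conjectured to be hard with $m\le n^{k/2-\Omega(1)}$ equations. In particular, Alekhnovich's conjecture [Ale11], in the form described in [BSV19], says that efficient distinguishers cannot substantially beat advantage $1/n$ when $k=3$ and $m=O(n)$.

For dense equations, a distinguisher yields a solver with the same number of equations [AIK09, BTV26]. For sparse equations the known reductions are much more costly. From a distinguisher with $m$ equations and advantage $\varepsilon$:

- Applebaum [App13] obtains a solver with $\widetilde O(m^3/\varepsilon^2)$ equations.
- Bogdanov, Sabin, and Vasudevan [BSV19, Theorem 4] use $O(m(m/\varepsilon)^{2/k}+n\log n)$ equations and succeed with probability $\exp(-\widetilde O((m/\varepsilon)^{6/k}))$.
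- Bogdanov, Rosen, and Tan [BRT25] use $O(nm)$ equations plus a term depending on $\varepsilon$, and solve $(k+1)$-LIN.
- Tan and Vasudevan [TV25] keep the same $k$, use $\widetilde O(mn^2/\varepsilon^2)$ equations, and succeed with probability $\Omega(\varepsilon)$.

### 1.1 Our results

The first result concerns decoding. As in [BSV19], the decoder is uniform and local: it takes no advice and outputs a circuit with oracle access to $G$.

**Theorem 2.** *Let $0<\varepsilon\le1$ and $r=\lceil144\,\varepsilon^{-2}\ln(4/\varepsilon)\rceil$. There is a uniform local decoder running in time $\widetilde O(kr^{k-1}\log|\Sigma|)$ that, whenever $\langle G,F^k\rangle\ge\mu>0$, outputs $\hat F$ with $\langle\hat F,F\rangle\ge\mu^{1/k}-\varepsilon$ with probability at least $(\varepsilon/2)^{O(k/\varepsilon^2)}$.*

The exponent in [BSV19, Theorem 3] is larger by a factor of $k\mu^{-2/k}$.

Our main result is a search-to-decision reduction. Set
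$$\varepsilon_0=\frac{m}{n^{\lceil k/2\rceil}}+\frac{m^2}{n^k}.$$

**Theorem 3.** *Fix $k\ge3$, $\gamma>0$, $0<\eta<1/2$, $0\le\eta'\le\eta$, and $L>1/(4\eta(1-\eta))$. There is a constant $C$ such that the following holds for large $n$ and all $m\le n^{k/2-\gamma}$.*

*Suppose $\eta$-noisy instances with $m$ equations can be distinguished from random in time $t$ with advantage at least $C\varepsilon_0$. Then, with probability $0.99$, one can solve $\eta'$-noisy instances with $Lm+Cn\log n$ equations, and one can recover $99\%$ of the solution from $Lm+Cn$ equations. The running time is $t\cdot n^{O(1)}$ if $\eta'<\eta$, and $t\cdot n^{O(\log^2n)}$ if $\eta'=\eta$.*

For $\eta=1/4$, any $L>4/3$ works. The theorem covers $k\le6$, for which the guarantee of [BSV19] is trivial. Unlike the reductions listed above, ours needs an arbitrarily small constant decrease in the noise rate in order to run in polynomial time.

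Some lower bound on the advantage is needed. Checking an equation whose variables cancel gives advantage $\Omega(m/n^{k/2})$ for even $k$. Checking a repeated equation gives $\Omega(m^2/n^k)$ for every $k$. So the threshold $\varepsilon_0$ has the optimal order for even $k$, and for odd $k$ with $m\ge n^{(k-1)/2}$, unless solving is easy outright.

**Other consequences.** The refined Theorem 8 allows $L<1$ once the decrease in noise passes an explicit threshold. The reduction then needs *no additional equations* for $m=\omega(n\log n)$. This holds, for example, for $\eta=0.4$ and $\eta'=0.397$.

When $k=3$ and $m=O(n)$ we have $\varepsilon_0=O(1/n)$, so Theorem 3 gives Alekhnovich's conjecture from a search assumption.

**Corollary 4.** *Assume that for all constants $c>0$ and $0<\eta<1/2$, no polynomial-time algorithm recovers $99\%$ of the solution of $\eta$-noisy 3-LIN from $cn$ equations with probability $0.99$ for infinitely many $n$. Then for all such constants, every polynomial-time distinguisher has advantage $O(1/n)$.*

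Finally, we determine the list size up to a logarithmic factor in the exponent.

**Theorem 5.** *Let $k\ge2$, $0<\theta<1$, $\delta=\mu^{1/k}\le\theta/100$, and $\alpha=(\theta\delta)^k$. For every $\Sigma$,*
$$\ell(\mu,\alpha)\le|\Sigma|\cdot\exp\big(O_\theta(k\delta^{-2}\log(1/\delta))\big).$$
*For some $\Sigma$ of size $O(k\delta^{-4})$,*
$$\ell(\mu,\alpha)\ge\tfrac{\mu}{4}\exp\big(2^{-25}\theta^4k\delta^{-2}\big).$$

In particular, the 2-XOR code has $\ell(\mu,\mu/2)\ge\exp(\Omega(1/\mu))$, a possibility raised in [BSV19, Section 5].

### 1.2 Techniques for list-decoding

We keep the product sampler and threshold rounding of [BSV19], but replace their regularity analysis by a hybrid argument on $L^p$ norms. We replace the arguments of $G$, one at a time, by empirical averages against $F$. The norm starts at $1$ and ends at $\mu$ or more, so some step retains a $\mu^{1/k}$ fraction of it. A martingale inequality shows that sampling error accounts for little of what is retained. The rest is correlation with $F$.

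### 1.3 Techniques for noisy linear equations

Insert a probe equation with left-hand side $a$ into the input of the distinguisher, and let $g(a)$ measure the effect of its sign. This is the predictor of [Yao82, App13]. Its correlation with $s^a$ may be only $\varepsilon/m$. Theorem 5 shows that a general word with such small correlation is expensive to decode. We therefore study the structure of the predictor's *error*.

After symmetrization, the error is a sum of contributions from small sets of input equations. An equation contributes either through its sign or through its mere presence. Suppose that only signs contribute. Then the probe plays the same role as the other equations in the set. A small set of random sparse equations has many variables that occur only once, so the first variable $a_1$ of the probe is often one of them. In that case, symmetry forces the contribution to depend on $a_1$ only through the factor $s_{a_1}$. Hence a constant fraction of the squared norm of $g$, error included, points along $s$ in the first coordinate.

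To remove the contributions of presence, we resample the input in a way that depends on a parameter $z$. The distinguisher sees the same distribution for every $z$. Contributions of presence are multiplied by $z$, while contributions of signs do not depend on it. The value $z=0$ would require negative probabilities, but we can reach it by polynomial extrapolation. Extrapolation controlled by complex analysis is familiar from population recovery [MS13] and the approximation of partition functions [Bar16].

The resulting solver works on a small fraction of instances. We amplify this fraction using reverse hypercontractivity, in the spirit of [MOS13]; see [AGL26] for other work on hardness amplification for this problem. The voting procedure of Bogdanov and Qiao [BQ12] completes the solution.

### 1.4 Organization

Sections 2, 3, and 4 prove Theorems 2, 3, and 5, respectively. Section 5 lists open questions.

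## 2 List-decoding the XOR code

A *threshold* of a real function $h$ is a function $\pm\operatorname{sign}(h-B)$, where $B$ is not a value of $h$. Norms are taken with respect to probability measures.

**Fact 6.** *For real $h$ and $\{-1,1\}$-valued $F$, some threshold of $h$ has correlation at least $|\langle h,F\rangle|-\mathrm E(|h|-1)_+$ with $F$.*

Indeed, averaging $\operatorname{sign}(h-B)$ over uniform $B\in[-1,1]$ gives $h$ truncated to $[-1,1]$.

**Approximate list-decoder.**

1. Choose $j\in[k]$ at random.
2. Choose lists $S_1,\dots,S_{j-1}$ of $r$ points each, and points $a_{j+1},\dots,a_k$, all independent and uniform in $\Sigma$.
3. Guess at random the values of $F$ on the lists.
4. Using these guesses, define
$$H(x)=\sum_{x_1\in S_1,\dots,x_{j-1}\in S_{j-1}}G(x_1,\dots,x_{j-1},x,a_{j+1},\dots,a_k)\,F(x_1)\cdots F(x_{j-1}).$$
5. Output $\pm\operatorname{sign}(H-B)$, for a random sign and a random $B\in\mathbb Z+\frac12$ with $|B|\le r^{j-1}+\frac12$.

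Let $\delta=\mu^{1/k}$. If $\varepsilon\ge\delta$, the random sign alone gives success probability at least $1/2$. So assume $\varepsilon<\delta$, and put
$$\theta=\frac{\varepsilon}{4\delta},\qquad p=1+\frac2\theta\ln\frac4\varepsilon\le\frac{9\delta}{\varepsilon}\ln\frac4\varepsilon .$$
These choices give
$$4p/r\le\theta\delta^2,\qquad(1-\theta)^p\le\tfrac14,\qquad(1+\theta)^{-(p-1)}\le\theta\delta.\tag{1}$$

### 2.1 A hybrid argument for product samplers

Let $h=H/(r\delta)^{j-1}$, computed with the correct values of $F$. This is a random function, determined by step 2.

**Lemma 7.** *For some $j$, we have $\mathrm E\|h\|_p^p\le1$ and $\mathrm E|\langle h,F\rangle|^p\ge((1-\theta)\delta)^p$.*

*Proof.* Draw a list $S_i$ and a point $a_i$ for every $i\in[k]$. Let $Z_j$ be the average of
$$G(x_1,\dots,x_j,a_{j+1},\dots,a_k)F(x_1)\cdots F(x_j)$$
over $S_1\times\dots\times S_j$. Then $\|Z_0\|_p=1$ and $\|Z_k\|_p\ge\mathrm EZ_k\ge\delta^k$. Take the least $j\ge1$ with $\|Z_j\|_p\ge\delta^j$. Since $Z_{j-1}=\delta^{j-1}h(a_j)$, minimality gives $\mathrm E\|h\|_p^p\le1$.

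We use Rio's inequality [Rio09, Proposition 2.1]: if $p>2$ and $\mathrm E[V\mid U]=0$, then $\|U+V\|_p^2\le\|U\|_p^2+(p-1)\|V\|_p^2$. Write
$$\delta^{1-j}Z_j=\langle h,F\rangle+\sum_{x\in S_j}\frac{h(x)F(x)-\langle h,F\rangle}{r}.$$
Given $h$, the $r$ summands are independent and centered. Each has unconditional $L^p$ norm at most $2/r$. Applying the inequality $r$ times yields
$$\delta^2\le\|\langle h,F\rangle\|_p^2+4p/r.$$
The lemma follows from (1). □

### 2.2 Proof of Theorem 2

Fix $j$ as in Lemma 7 and let $c=(1-\theta)^2\delta$. By (1),
$$\mathrm E\big[|\langle h,F\rangle|^p-c^p(\|h\|_p^p+1)\big]\ge\tfrac12((1-\theta)\delta)^p.$$
The variable in brackets is at most $\delta^{-(k-1)p}$, so it is positive with probability at least $\frac12(\frac34\delta^k)^p$. Since $p/\delta\le r$, this probability is at least $e^{-O(kr)}$.

On this event, $|\langle h,F\rangle|\ge cN$ for $N=\max\{\|h\|_p,1\}$. Put $M=(1+\theta)N$. By (1),
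$$\mathrm E_x(|h(x)|-M)_+\le\|h\|_p^p/M^{p-1}\le\theta\delta N.$$
Fact 6, applied to $h/M$, gives a threshold of $H$ whose correlation with $F$ is at least
$$\frac{(1-\theta)^2-\theta}{1+\theta}\,\delta\ge(1-4\theta)\delta=\delta-\varepsilon.$$
Steps 1, 3, and 5 make the right choices with probability at least $k^{-1}2^{-kr}r^{-k}$. The overall success probability is therefore $e^{-O(kr)}=(\varepsilon/2)^{O(k/\varepsilon^2)}$. The output circuit sums at most $r^{k-1}$ values of $G$, which gives the running time. □

## 3 From Distinguishing to Solving with Constant Overhead

We describe noise by its *bias* $\rho=1-2\eta$. Note that $1-\rho^2=4\eta(1-\eta)$. Equations given as rows modulo 2 can be converted to ordered tuples by reverse sampling [BSV19, Section 3.3].

**Theorem 8 (Refined Theorem 3).** *Let $\rho=1-2\eta$ and $\rho'=1-2\eta'$. The conclusion of Theorem 3 holds, for every planted solution $s$, whenever*
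$$L>\max\Big\{\frac{\rho}{\rho'},\ \frac{(\rho/\rho')^2}{1-\rho^2}\Big\}.\tag{2}$$

**Notation.** Implicit constants may depend on $k,\gamma,\rho,\rho',L$, and $n$ is large. We may assume $\gamma\le1$.

Let $\mathcal P_s(\lambda,b)$ be the distribution of a multiset of $\mathrm{Poisson}(\lambda)$ planted equations with solution $s$ and bias $b$. Equivalently, the multiplicities of the equations $(a,y)$ are independent Poisson variables with means $\lambda(1+bys^a)/(2n^k)$. We omit $s$ when it is the all-ones vector.

*Twisting* by $s$ replaces each $(a,y)$ by $(a,ys^a)$. It interchanges $\mathcal P_s$ and $\mathcal P$. For a function $f$ on multisets, define
$$D_xf(X)=f(X+x)-f(X),\qquad\partial_a=\tfrac12\big(D_{(a,1)}-D_{(a,-1)}\big).$$

A list of $j$ tuples has $kj$ positions. A position is a *singleton* if its variable occurs at no other position. If there are at most $u$ singletons, then at least $(kj-u)/2$ positions repeat an earlier variable. Hence, for uniform tuples and $u\le kj\le n$,
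$$\Pr[\text{at most }u\text{ singletons}]\le2^{kj}(kj/n)^{\lceil(kj-u)/2\rceil}.\tag{3}$$

**Parameters.** Put $\zeta=n^{-k}$ and $j_0=\lceil12k/\gamma\rceil$. Choose a constant $\theta\in(0,1)$ such that $K=\theta^2L$ still exceeds the right-hand side of (2). Let $\kappa$ be a sufficiently small positive constant if $\rho'>\rho$, and let $\kappa=\zeta/2$ if $\rho'=\rho$. Put
$$\rho_1=(1-\kappa)\rho',\qquad T=n^{\log_2(2/\kappa)}.$$
There is a constant $\alpha\in(0,1)$ such that, for every $b\in[0,\rho-\zeta]$, the ratio $\beta=b/\rho_1$ satisfies
$$\beta+\kappa\le\min\{1,K\},\qquad\max\Big\{\beta,\frac{\beta^2}{1-b^2}\Big\}\le\alpha^2K.\tag{4}$$
For $\rho'>\rho$ this follows from the choice of $K$ by continuity in $\kappa$. For $\rho'=\rho$ it follows from $\rho_1\ge b+\kappa$ and $K>1/(1-\rho^2)$.

Our algorithms compute with polynomially many bits of precision and abort if a Poisson count exceeds $n^k$. This changes all probabilities by exponentially small amounts, which we ignore.

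The reduction has four steps. The first turns the distinguisher into a symmetric test that is sensitive to the sign of one equation.

**Lemma 9.** *There is a randomized test, making at most one call to the distinguisher and otherwise running in polynomial time, whose acceptance probability $f(X)$ has these properties.*

*(a) It is invariant under twisting, renaming the variables, and reordering the positions within any one equation.*

*(b) It vanishes if $X$ contains a nonempty collection of at most $j_0$ equations with no singleton.*

*(c) For some multiple $b$ of $\zeta^2$ in $[0,\rho-\zeta]$, we have $\mathrm E_{a,\,X\sim\mathcal P(m,b)}[\partial_af(X)]\ge\zeta$.*

The second step is the main one.

**Lemma 10.** *There are a constant $c>0$ and an algorithm running in time $t\cdot T^{O(1)}$ that, for every $s$, given $Y\sim\mathcal P_s(Km,\rho_1)$, outputs $\hat s\in\{-1,1\}^n$ with $\langle\hat s,s\rangle\ge c$ with probability at least $T^{-O(1)}$.*

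The third step passes from a small fraction of instances to almost all of them.

**Lemma 11.** *Let $Y\sim\mathcal P_s(\theta Lm,\rho')$. Form $X$ by keeping each equation of $Y$ with probability $\theta(1-\kappa)$ and adding an independent sample of $\mathcal P(\kappa Km,0)$. Then $X\sim\mathcal P_s(Km,\rho_1)$. If $\psi$ is $[0,1]$-valued and $\mathrm E\psi(X)\ge p>0$, then with probability at least $0.999$ over $Y$,*
$$\mathrm E[\psi(X)\mid Y]\ge p^{O(\log(2/\kappa))}.$$

The last step is standard.

**Lemma 12.** *Let $c>0$ be a constant, and suppose we are given a list containing some $\hat s$ with $\langle\hat s,s\rangle\ge c$. With probability $0.998$, one can recover $99\%$ of $s$ from $O(n)$ fresh equations of bias $\rho'$, and all of $s$ from $O(n\log n)$ such equations. The time is polynomial in $n$ and the length of the list.*

*Proof of Theorem 8.* Form $Y$ from a $\mathrm{Poisson}(\theta Lm)$ number of input equations. By Chebyshev's inequality, this number exceeds $Lm+n$ with probability $O(1/n)$.

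Let $\psi(X)$ be the probability that the algorithm of Lemma 10 succeeds on $X$. By Lemma 11, with probability $0.999$ over $Y$, generating $X$ from $Y$ and running the algorithm succeeds with probability at least $p_1=T^{-O(\log(2/\kappa))}$. Repeat this $n/p_1$ times with the same $Y$, and apply Lemma 12 to the outputs.

The total failure probability is at most $0.003+o(1)$. The running time is $t\cdot n^{O(\log^2(2/\kappa))}$, as claimed in both cases. □

### 3.1 From Distinguishing to a Symmetric Test: Proof of Lemma 9

The test rejects if $|X|<m$ or if $X$ contains a collection as in (b). Otherwise it selects $m$ of the equations at random, in random order, and shuffles the positions in each. It then renames the variables at random, twists by a uniform vector, and runs the distinguisher. The renaming and twisting are the self-reduction of [BSV19, Claim 26]. Properties (a) and (b) are immediate.

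By (3) with $u=0$, the probability that $X\sim\mathcal P(m,b)$ contains a collection as in (b) is at most
$$\sum_{j=1}^{j_0}m^j2^{kj}(kj/n)^{\lceil kj/2\rceil}=O(\varepsilon_0).$$
A Poisson variable with integer mean $m$ is at least $m$ with probability at least $1/2$. So, for large $C$, the function $\Phi(b)=\mathrm E_{X\sim\mathcal P(m,b)}f(X)$ satisfies
$$\Phi(\rho)-\Phi(0)\ge C\varepsilon_0/2-O(\varepsilon_0)\ge3m\zeta.$$

The derivative of $\mathrm Ef(X)$ with respect to the mean multiplicity of $x$ is $\mathrm ED_xf(X)$. It follows that
$$\Phi'(b)=m\,\mathrm E_{a,X}[\partial_af(X)],\qquad|\Phi'|\le m,\qquad|\Phi''|\le m^2.$$
Hence $\Phi(\rho-\zeta)-\Phi(0)\ge2m\zeta$, and $\Phi'\ge2m\zeta$ at some point of $[0,\rho-\zeta]$. Rounding this point down to a multiple of $\zeta^2$ changes $\Phi'$ by at most $m^2\zeta^2\le m\zeta$. This proves (c). □

### 3.2 From the Test to Constant Correlation: Proof of Lemma 10

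Let $b$ be as in Lemma 9(c), and let $\beta=b/\rho_1$. For $z\in[\beta,\beta+\kappa]$, define a random multiset $R_z(Y)$ as follows. Each equation of $Y$ is independently

- kept, with probability $(z+\beta)/(2K)$;
- kept with its sign reversed, with probability $(z-\beta)/(2K)$;
- discarded otherwise.

Then an independent sample of $\mathcal P((1-z)m,0)$ is added. This is well defined by (4).

Suppose $Y\sim\mathcal P_s(Km,\rho_1)$. The multiplicities in $R_z(Y)$ are independent Poisson variables. Writing $e=ys^a$, the multiplicity of $(a,y)$ has mean
$$\frac{m}{2n^k}\Big[(1+\rho_1e)\frac{z+\beta}2+(1-\rho_1e)\frac{z-\beta}2+1-z\Big]=\frac{m(1+be)}{2n^k}.$$
Therefore
$$R_z(Y)\sim\mathcal P_s(m,b)\quad\text{for every }z\in[\beta,\beta+\kappa].\tag{5}$$

Define the predictor $g_z(a;Y)=\mathrm E[(\partial_af)(R_z(Y))\mid Y]$. We extrapolate it to $z=0$. Fix the constant
$$\xi=\min\Big\{1,\ \tfrac14(1-\alpha)\sqrt{K(1-\rho^2)}\Big\},$$
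and let $\mathcal N\subset\mathbb C$ be the set of points within distance $2\xi$ of $[0,\beta]$.

**Claim 13.** *One can efficiently compute $J=O(\log n)$, points $z_0,\dots,z_J\in[\beta,\beta+\kappa]$, and reals $c_0,\dots,c_J$ with $B:=\sum_i|c_i|\le T^{O(1)}$, such that every polynomial $p$ with coefficients in a complex normed space satisfies*
$$\Big\|\sum_ic_ip(z_i)-p(0)\Big\|\le\zeta^2\max_{z\in\mathcal N}\|p(z)\|.$$

Set $g=\sum_ic_ig_{z_i}$.

**Approximate solver.**

1. Guess $b$ among the multiples of $\zeta^2$ in $[0,\rho-\zeta]$.
2. Choose $a'\in[n]^{k-1}$ at random, and define $h\colon[n]\to\mathbb R$ by $h(i)=g((i,a');Y)$.
3. By sampling, compute $\tilde h$ within $\zeta^2$ of $h$ in every coordinate.
4. Output a random one of the at most $2(n+1)$ thresholds of $\tilde h$.

Let $\nu=1/(8kj_0)$.

**Claim 14.** *For the correct $b$, with expectations over $Y$ and $a'$,*
$$\mathrm E\|h\|_2^2\ge\zeta^2/2\qquad\text{and}\qquad\mathrm E\langle h,s\rangle^2\ge2\nu\,\mathrm E\|h\|_2^2.$$

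*Proof of Lemma 10.* Step 1 is correct with probability at least $\zeta^2$. Each value of $g_z$ is the mean of a bounded experiment that runs the test twice. So $\mathrm{poly}(B/\zeta)$ trials make step 3 succeed with probability at least $1/2$, for every $Y$ and $a'$.

By Claim 14, the variable $\langle h,s\rangle^2-\nu\|h\|_2^2$ has mean at least $\nu\zeta^2/2$. It is at most $B^2$. Hence, with probability at least $\nu\zeta^2/(4B^2)$,
$$\langle h,s\rangle^2\ge\nu\|h\|_2^2+\nu\zeta^2/4.$$
In this case the error $\zeta^2$ is $o(|\langle h,s\rangle|)$, so $|\langle\tilde h,s\rangle|\ge\frac12\sqrt\nu\,\|\tilde h\|_2>0$.

Rescale $\tilde h$ to a vector $u$ with $\|u\|_2^2=\nu/4$. Then $|\langle u,s\rangle|\ge\nu/4$ and $\mathrm E(|u|-1)_+\le\|u\|_2^2/4=\nu/16$. By Fact 6, some threshold of $\tilde h$ has correlation at least $c=3\nu/16$ with $s$. The product of all these success probabilities is $T^{-O(1)}$. □

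*Proof of Claim 13.* Put
$$\chi(w)=\beta+\xi\ln(1-w),\qquad w_*=1-e^{-\beta/\xi},\qquad R=(1+w_*)/2.$$
Then $\chi(w_*)=0$. For $|w|\le R$, the real part of $\ln(1-w)$ lies in $[-\beta/\xi-\ln2,\ \ln2]$, and its imaginary part has magnitude at most $\pi/2$. So $\chi$ maps this disc into $\mathcal N$.

Let $\omega=e^{-1/\xi}/2$, so that $R-w_*\ge\omega$, and let $\sigma=\min\{\kappa,\omega/4\}$. Take $w_i=-i\sigma/J$ and $z_i=\chi(w_i)\in[\beta,\beta+\kappa]$. Let the $c_i$ be the Lagrange coefficients
$$c_i=\prod_{l\ne i}\frac{w_*-w_l}{w_i-w_l}.$$
Since $|w_*-w_l|\le1$,
$$\sum_i|c_i|\le\sum_i\frac{(J/\sigma)^J}{i!\,(J-i)!}\le(6/\sigma)^J.$$
By the residue theorem,
$$p(0)-\sum_ic_ip(z_i)=\frac1{2\pi\mathrm i}\oint_{|w|=R}\frac{p(\chi(w))}{w-w_*}\prod_{l=0}^J\frac{w_*-w_l}{w-w_l}\,dw.$$
Each factor of the product has magnitude at most $(w_*+\omega/4)/(R-\omega/4)\le1-\omega/2$. The error is therefore at most $\omega^{-1}(1-\omega/2)^{J+1}\max_{\mathcal N}\|p\|$. As $\omega$ is a constant, some $J=O(\log n)$ suffices, and then $B\le T^{O(1)}$. □

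*Proof of Claim 14.* The test is invariant under twisting, and $R_z$ commutes with twisting in distribution. Thus $g(a;Y)=s^ag(a;Y')$, where $Y'$ is $Y$ twisted by $s$. We may therefore assume that $s$ is the all-ones vector.

Let $\mathrm E_1$ denote averaging over the first position of $a$. All norms below are $L^2$ norms. The two quantities in the claim are $\|g\|^2$ and $\|\mathrm E_1g\|^2$, taken over $a$ and $Y$.

*Step 1: Expanding the predictor.* We use the following identity [LP11, Theorem 1.1]. If $X$ consists of $\mathrm{Poisson}(\lambda)$ independent draws from a distribution $Q$, and $\varphi$ is bounded, then
$$\mathrm E\,\varphi(X)^2=\sum_{j\ge0}\frac{\lambda^j}{j!}\,\mathrm E_{x_1,\dots,x_j\sim Q}\Big[\big(\mathrm E_XD_{x_1}\cdots D_{x_j}\varphi(X)\big)^2\Big].\tag{6}$$

Let $Q_b$ be the distribution of one equation of bias $b$. For $X\sim\mathcal P(m,b)$, define
$$\varphi_j(a;x_1,\dots,x_j)=\mathrm E[D_{x_1}\cdots D_{x_j}\partial_af(X)],\qquad v_j(a^1,\dots,a^j)=\mathrm E[\partial_{a^1}\cdots\partial_{a^j}f(X)].$$
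By (6), we have $(m^j/j!)\|\varphi_j\|^2\le1$, where the $x_i$ are drawn from $Q_b$. Also $|v_j|\le1$.

A function of one equation with sign $y$ can be written as $u=u_0+yu_1$, where $u_0$ and $u_1$ depend only on the tuple. Define
$$A_zu=zu_0+\beta yu_1.$$
Equivalently, $A_zu(x)=\frac{z+\beta}2u(x)+\frac{z-\beta}2u(\bar x)$, where $\bar x$ is $x$ with its sign reversed.

Adding $x$ to $Y$ adds $x$, $\bar x$, or nothing to $R_z(Y)$. So, for bounded $\varphi$,
$$D_x\,\mathrm E[\varphi(R_z(Y))\mid Y]=\frac1K\,\mathrm E\Big[\Big(\frac{z+\beta}2D_x\varphi+\frac{z-\beta}2D_{\bar x}\varphi\Big)(R_z(Y))\ \Big|\ Y\Big].$$
Iterate this identity and average over $Y$ using (5). This gives
$$\mathrm E_Y[D_{x_1}\cdots D_{x_j}g_z(a;Y)]=K^{-j}(A_z^{\otimes j}\varphi_j)(a;x_1,\dots,x_j),$$
where $A_z^{\otimes j}$ acts on $x_1,\dots,x_j$. Since $\varphi_j$ does not depend on $z$, the expression
$$p_j(z)=\Big(\frac{m^j}{K^jj!}\Big)^{1/2}A_z^{\otimes j}\varphi_j$$
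is a polynomial in $z$. We take its norm with $a$ uniform and the $x_i$ drawn from $Q_{\rho_1}$. Applying (6) to $Y$, with $\lambda=Km$, gives
$$\|g\|^2=\sum_j\Big\|\sum_ic_ip_j(z_i)\Big\|^2,\qquad\|\mathrm E_1g\|^2=\sum_j\Big\|\mathrm E_1\sum_ic_ip_j(z_i)\Big\|^2.\tag{7}$$

*Step 2: Extrapolating.* View $A_z$ as an operator from complex $L^2(Q_b)$ to $L^2(Q_{\rho_1})$. In the first space,
$$\|u\|^2=\mathrm E\big[|u_0|^2+2b\operatorname{Re}(u_0\overline{u_1})+|u_1|^2\big]\ge(1-b^2)\max\{\|u_0\|^2,\|u_1\|^2\}.$$
Using $\beta\rho_1=b$ and $\beta\le1$, we obtain
$$\|A_0u\|^2=\beta^2\|u_1\|^2\le\frac{\beta^2}{1-b^2}\|u\|^2,$$
$$\|A_\beta u\|^2=\beta\,\mathrm E\big[\beta|u_0|^2+2b\operatorname{Re}(u_0\overline{u_1})+\beta|u_1|^2\big]\le\beta\|u\|^2.$$
The operator $A_z$ is affine in $z$. By (4) and convexity, $\|A_z\|\le\alpha\sqrt K$ on $[0,\beta]$. Moreover, $\|A_z-A_{z'}\|\le|z-z'|/\sqrt{1-\rho^2}$. Our choice of $\xi$ thus gives $\|A_z\|\le\alpha_1\sqrt K$ on $\mathcal N$, where $\alpha_1=(1+\alpha)/2<1$. Operator norms multiply under tensor products of Hilbert spaces, so
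$$\|p_j(z)\|\le\alpha_1^j\quad\text{for all }z\in\mathcal N.\tag{8}$$

By Claim 13, $\sum_ic_ip_j(z_i)$ is within $\zeta^2\alpha_1^j$ of $p_j(0)$. The operator $A_0$ keeps only the part that is odd in the sign. So, for $x_i=(a^i,y_i)$,
$$p_j(0)=\sqrt{W_j}\;y_1\cdots y_j\,v_{j+1}(a,a^1,\dots,a^j),\qquad W_j=\frac{(m\beta^2/K)^j}{j!}\le m^j.$$
Define
$$S=\sum_{j\ge1}W_{j-1}\|v_j\|^2,\qquad S'=\sum_{j\ge1}W_{j-1}\|\mathrm E_1v_j\|^2.$$
Since $\mathrm E_1$ is a contraction, (7) and the triangle inequality give
$$\|g\|=\sqrt S\pm O(\zeta^2),\qquad\|\mathrm E_1g\|=\sqrt{S'}\pm O(\zeta^2).\tag{9}$$
By Lemma 9(c), $S\ge\|v_1\|^2\ge\zeta^2$. It remains to compare $S'$ with $S$.

*Step 3: Counting singletons.* The function $v_j$ is invariant under renaming the variables, reordering its tuples, and reordering the positions within a tuple.

Fix all positions except the first. Let $V$ be the set of variables at the fixed positions, and let $q=|V|/n\le kj/n$. By invariance under renaming, $v_j$ takes a single value $\bar v$ whenever the first position lies outside $V$. Thus $(1-q)\bar v=\mathrm E_1v_j-\mathrm E_1[v_j1_V]$. By Cauchy–Schwarz,
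$$(1-q)\,\mathrm E_1[v_j^2\,1_{V^c}]=(1-q)^2\bar v^2\le2(\mathrm E_1v_j)^2+2q\,\mathrm E_1[v_j^2].$$
The first position lies outside $V$ exactly when it is a singleton. Let $U$ be the number of singletons. The symmetries of $v_j$ act transitively on the $kj$ positions, so averaging over the fixed positions yields
$$\mathrm E\Big[v_j^2\cdot\frac U{kj}\Big]\le2\|\mathrm E_1v_j\|^2+\frac{3kj}n\|v_j\|^2.\tag{10}$$

By (8), there is $j_1=O(\log n)$ such that the terms with $j>j_1$ contribute $O(\zeta^3)$ to $S$. Among the other terms, consider the lists of tuples with $U<j/j_0$.

- If $j\le j_0$, such a list has no singleton. The value of $v_j$ is a linear combination of values of $f$ on multisets containing all $j$ tuples. It is zero by Lemma 9(b).
- If $j_0<j\le j_1$, such a list has $U\le\gamma j$. By (3), the contribution of these lists to $S$ is at most
$$m^j2^{kj}(kj/n)^{(k-\gamma)j/2}\le\big(2^k(kj)^{k/2}n^{-\gamma/2}\big)^j\le n^{-\gamma j/4}.$$
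These bounds sum to $O(\zeta^3)$.

All remaining lists have $U/(kj)\ge1/(kj_0)$. Summing (10) over $j\le j_1$ with weights $W_{j-1}$ gives
$$\frac{S-O(\zeta^3)}{kj_0}\le2S'+O\Big(\frac{\log n}n\Big)S.$$
Since $S\ge\zeta^2$, it follows that $S'\ge S/(3kj_0)$. By (9), we conclude that $\|g\|^2\ge\zeta^2/2$ and $\|\mathrm E_1g\|^2\ge\|g\|^2/(4kj_0)$. □

### 3.3 Amplifying the Success Probability: Proof of Lemma 11

The distribution of $X$ follows by adding mean multiplicities. Let $\tau=\theta(1-\kappa)$. Let $\lambda_x$ and $\kappa_x$ be the mean multiplicities of an equation $x$ in $Y$ and in the added sample. Then $\kappa_x\ge(\kappa/2)\tau\lambda_x$. Put
$$W=\frac{64}{\kappa^2},\qquad q=\frac{\ln(2/(1+\theta))}{\ln W}\le\frac12,\qquad\phi(w)=\frac{w^q-1}q.$$
We first show that, for every $w>0$,
$$\lambda_x\ln(1-\tau+\tau w)+\kappa_x(w-1)\ge(\tau\lambda_x+\kappa_x)\,\phi(w).\tag{11}$$

Suppose $w\le W$. As $\phi(w)\le w-1$, it is enough to show that $\tau^{-1}\ln(1-\tau+\tau w)-\phi(w)\ge0$. This function vanishes at $1$, and its derivative has the sign of $w^{1-q}-(1-\tau+\tau w)$. The latter expression is concave and vanishes at $1$. It is nonnegative at $W$, because $W^{1-q}=W(1+\theta)/2$. Hence it is nonpositive on $(0,1]$ and nonnegative on $[1,W]$, as needed.

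Suppose $w>W$. Then the logarithm in (11) is positive, and
$$\phi(w)\le2(\sqrt w-1)\le\frac\kappa4(w-1)\le\frac{\kappa_x}{\tau\lambda_x+\kappa_x}(w-1).$$
This proves (11).

Assume for now that $\psi$ is bounded below by a positive number, which justifies the differentiations below. Give each equation of $Y$ and of the added sample an independent uniform arrival time in $[0,1]$. Let $Y_r$ and $X_r$ be the parts of $Y$ and $X$ that have arrived by time $r$. Define
$$u_r(Z)=\big(\mathrm E\,\psi(Z+X_1-X_r)^q\big)^{1/q},\qquad\Psi(r)=\mathrm E\ln\mathrm E[u_r(X_r)\mid Y_r].$$
With $w_x=u_r(Z+x)/u_r(Z)$, we have
$$\frac{d}{dr}u_r(Z)=-u_r(Z)\sum_x(\tau\lambda_x+\kappa_x)\phi(w_x).$$

Let $\mathrm E^*$ denote expectation over $Z=X_r$ given $Y_r$, reweighted in proportion to $u_r(Z)$. The function $\Psi$ changes through arrivals in $Y$, arrivals in the added sample, and the dependence of $u_r$ on $r$. These give the three terms of
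$$\Psi'(r)=\mathrm E\sum_x\Big[\lambda_x\ln\big(1-\tau+\tau\,\mathrm E^*w_x\big)+\kappa_x(\mathrm E^*w_x-1)-(\tau\lambda_x+\kappa_x)\,\mathrm E^*\phi(w_x)\Big].$$
By concavity, $\mathrm E^*\phi(w_x)\le\phi(\mathrm E^*w_x)$. So (11) gives $\Psi'\ge0$. Comparing $r=1$ with $r=0$,
$$\mathrm E\ln\mathrm E[\psi(X)\mid Y]\ge\frac1q\ln\mathrm E[\psi(X)^q]\ge\frac1q\ln p.$$
For general $\psi$, apply this to $\max\{\psi,1/i\}$ and let $i\to\infty$, using monotone convergence.

The variable $-\ln\mathrm E[\psi(X)\mid Y]$ is nonnegative. By Markov's inequality, $\mathrm E[\psi(X)\mid Y]\ge p^{1000/q}$ with probability at least $0.999$. Finally, $1/q=O(\log(2/\kappa))$. □

### 3.4 Completing the Solution: Proof of Lemma 12

Score each candidate $u$ by the average of $yu^a$ over $O(n)$ fresh equations. By Hoeffding's inequality and a union bound over all $2^n$ assignments, with probability $1-o(1)$ every score is within $\rho'c^k/4$ of its mean $\rho'\langle u,s\rangle^k$. The best candidate $u$ then has $\langle u,s\rangle^k\ge c^k/2$. After replacing $s$ by $-s$ if necessary when $k$ is even, we have $\langle u,s\rangle\ge c/2$.

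Now take $N$ further equations and vote as in [BQ12]. An equation $(a,y)$ casts the vote $y\,u_{a_2}\cdots u_{a_k}$ for the variable $a_1$. It votes on a given variable $i$ with probability $1/n$, and its vote then has correlation at least $c'=\rho'(c/2)^{k-1}$ with $s_i$. By the Chernoff bound, the majority for $i$ is wrong or tied with probability at most
$$\Big(1-\frac{1-\sqrt{1-c'^2}}n\Big)^N\le\exp\Big(-\frac{c'^2N}{2n}\Big).$$
For some $N=O(n)$ this is at most $10^{-5}$, and Markov's inequality gives the first assertion. For some $N=O(n\log n)$, a union bound gives the second. □

## 4 Bounds on list size

This section proves Theorem 5. Put $\beta=\theta\delta$. Since $\langle F^k,\hat F^k\rangle=\langle F,\hat F\rangle^k$, we can work with messages.

### 4.1 The upper bound

Apply Theorem 2 with $\varepsilon=(1-\theta)\delta$, and let $p$ be its bound on the success probability. Run the decoder $\lceil|\Sigma|/p\rceil$ times independently. For a fixed $F$ with $\langle G,F^k\rangle\ge\mu$, the probability that no output has correlation at least $\beta$ with $F$ is at most $e^{-|\Sigma|}$. There are only $2^{|\Sigma|}$ messages, so some outcome covers all such $F$. □

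### 4.2 The lower bound

We construct a random message whose encoding correlates with a fixed word, while the message itself rarely correlates with any fixed function. It consists of independent copies of Aaronson's forrelated distribution [Aar10].

Let $d=\lfloor k/2\rfloor$, and let $N$ be the largest power of two not exceeding $(\theta/(600\delta^2))^2$. Then $N\ge\theta^2/(720000\,\delta^4)$, and $\delta\le\theta/100$ implies $\beta N\ge1$.

Let $\Sigma$ consist of blocks $A_1,B_1,\dots,A_d,B_d$ of size $N$. If $k$ is odd, add one block $O$ of size $\lfloor\beta dN\rfloor$. Each of the first $2d$ blocks has measure at least $1/(3d)$, and $O$ has measure between $\beta/6$ and $\beta/2$.

Let $H$ be an orthogonal $N\times N$ matrix with entries $\pm N^{-1/2}$. Draw independent standard Gaussian vectors $g_1,\dots,g_d\in\mathbb R^N$. Set $F=\operatorname{sign}(g_i)$ on $A_i$, $F=\operatorname{sign}(Hg_i)$ on $B_i$, and $F=1$ on $O$. Define $G(x)=\operatorname{sign}\mathrm E_F[F^k(x)]$, breaking ties arbitrarily.

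For $x\in A_i$ and $y\in B_i$,
$$|\mathrm E[F(x)F(y)]|=\tfrac2\pi\arcsin N^{-1/2}\ge\frac1{2\sqrt N}.$$
For even $k$, a random $k$-tuple has one point in each block with probability at least $(2d)!\,(3d)^{-2d}\ge25^{-d}$. For odd $k$, the probability is at least $25^{-d}\beta/6$. We also have $(50\sqrt N)^{-d}\ge(12\delta^2/\theta)^d$. In both cases, therefore,
$$\mathrm E_F\langle G,F^k\rangle=\mathrm E_x\big|\mathrm E_FF^k(x)\big|\ge2\delta^k=2\mu.$$
So $\langle G,F^k\rangle\ge\mu$ with probability at least $\mu$.

Now fix any message $\hat F$. The block $O$ contributes at most $\beta/2$ to $|\langle F,\hat F\rangle|$. Hence $|\langle F,\hat F\rangle|\ge\beta$ forces the average of $F\hat F$ to have magnitude at least $\beta/2$ on $\bigcup_iA_i$ or on $\bigcup_iB_i$. On each of these two sets, $F$ consists of $dN$ independent uniform signs. By Hoeffding's inequality,
$$\Pr\big[|\langle F,\hat F\rangle|\ge\beta\big]\le4\exp(-\beta^2dN/8)\le4\exp\big(-2^{-25}\theta^4k\delta^{-2}\big).$$
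A list for $G$ must cover a set of messages of probability at least $\mu$. The lower bound follows. □

Combined with the argument of Section 4.1, this also shows that no decoder, however slow, can improve the exponent of Theorem 2 by more than a logarithmic factor when $\varepsilon=(1-\theta)\mu^{1/k}$, $\theta$ is fixed, and $\mu^{1/k}$ is small.

## 5 Open Questions

Can constant overhead be achieved in polynomial time when $\eta'=\eta$? In that case the interval of feasible values of $z$ may have inverse-polynomial length, and our extrapolation from it has quasi-polynomial cost.

The factor $1/(1-\rho^2)$ comes from the norm of the operator $A_0$. Can it be replaced by $1+o(1)$? This matters most when the noise rate tends to zero.

Our reduction uses twisting, which is special to linear equations. We do not know whether constant overhead is possible for nonlinear predicates such as those proposed for Goldreich's generator.

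Finally, Theorem 5 leaves a logarithmic gap in the exponent. It also does not determine the list size when the approximation error is much smaller than $\mu^{1/k}$.

## References

[Aar10] S. Aaronson. BQP and the polynomial hierarchy. *STOC*, 2010.

[AGL26] D. Aggarwal, R. Gupta, and Z. Li. Hardness amplification for (sparse) LPN. arXiv:2605.10056, 2026.

[AIK09] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography with constant input locality. *J. Cryptology* 22, 2009.

[Ale11] M. Alekhnovich. More on average case vs approximation complexity. *Computational Complexity* 20, 2011.

[App13] B. Applebaum. Pseudorandom generators with long stretch and low locality from random local one-way functions. *SIAM J. Comput.* 42, 2013.

[Bar16] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

[BQ12] A. Bogdanov and Y. Qiao. On the security of Goldreich's one-way function. *Computational Complexity* 21, 2012.

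[BRT25] A. Bogdanov, A. Rosen, and K. Z. Tan. Sample efficient search to decision for $k$LIN. *CRYPTO*, 2025.

[BSV19] A. Bogdanov, M. Sabin, and P. N. Vasudevan. XOR codes and sparse learning parity with noise. *SODA*, 2019. Numbering follows the version *XOR codes and sparse random linear equations with noise*, ECCC TR18-085.

[BTV26] A. Bogdanov, K. Z. Tan, and P. N. Vasudevan. Sample-preserving search-to-decision reduction for noisy linear equations over large moduli. arXiv:2610.12913, 2026.

[IJKW10] R. Impagliazzo, R. Jaiswal, V. Kabanets, and A. Wigderson. Uniform direct product theorems: simplified, optimized, and derandomized. *SIAM J. Comput.* 39, 2010.

[Lev87] L. A. Levin. One way functions and pseudorandom generators. *Combinatorica* 7, 1987.

[LP11] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields* 150, 2011.

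[MOS13] E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 2013.

[MS13] A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

[Rio09] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.

[TV25] K. Z. Tan and P. N. Vasudevan. Improved search-to-decision reduction for random local functions. arXiv:2510.02944, 2025.

[Yao82] A. C. Yao. Theory and applications of trapdoor functions. *FOCS*, 1982.
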